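# A Short Convergence Proof for MeFBO, with a Necessary Correction to Its Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

MeFBO is a first-order method for federated bilevel optimization with a nonconvex lower level. We give a short, self-contained proof of its convergence under the original assumptions, allowing constraints, local steps, unequal weights and partial participation. The descent–ascent direction approximates the gradient of a single potential with small relative error, so one descent inequality replaces the original tracking and coupled drift recursions. The original main theorem cannot be proved verbatim, because it is false as stated. Our version adds two terms to its bound and, under constraints, uses the projected-gradient residual. Explicit examples show that each change is necessary. With retuned step sizes we obtain linear speedup in the number of clients.

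## 1 Introduction

Federated bilevel optimization (FBO) concerns nested problems whose objectives are averages over clients. Most FBO guarantees need a strongly convex lower level. The paper introducing MeFBO, cited below as [M], avoids this by running local stochastic gradient descent–ascent on a penalized minimax problem. For $T$ rounds, $\tau$ local steps and $P$ out of $n$ clients per round, its main result (Theorem 3.4) asserts

$$
\min_{t<T}\mathbb E R_t(x^{t+1},y^{t+1})=\mathcal O\left(\frac1P\Big(\frac1{\sqrt{\tau T}}+\frac{\sqrt\tau\,(n-P)}{n\sqrt T}+\frac1{\tau^{1/4}T}\Big)\right), \tag{1}
$$

where $R_t$ is the squared stationarity residual of the penalized problem. The proof takes seven lemmas and more than seventy numbered displays. This leads to our question:

> How much of (1) is true, and can it be obtained from a single descent inequality?

There are two obstacles.

**Tracking the inner maximizer.** The usual analysis follows the distance from the inner variable to a moving maximizer. Here the maximizer is only Lipschitz, and noise in its motion makes this recursion costly.

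**Projecting a noisy step.** Projection does not commute with expectation. An unbiased direction therefore need not give an unbiased server step.

### 1.1 MAIN CONTRIBUTIONS

- We prove a corrected form of the main theorem of [M], for the same algorithm and assumptions (Theorem 3.3), including its step-size schedule (Corollary 3.4). The proof consists of three elementary lemmas and one descent inequality. It invokes no result of [M] and no other convergence theorem.
- We show that (1) itself is false, and that none of our changes to its conclusion can be dropped (Section 4).
- We recover the full-participation complexity claimed in [M], in its original residual. We also prove linear speedup under partial participation (Corollary 3.5).

Table 1: The two analyses of MeFBO.

| | [M] | This paper |
|---|---|---|
| Lyapunov function | objective plus tracking error | envelope of one potential |
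| Inner variable | separate recursion | static error bound |
| Client drift | three coupled inequalities | one inequality |
| Step-size conditions | the system (78)–(83) | three smallness conditions |

### 1.2 RELATED WORK

The penalized reformulation is due to Gao et al. (2023) and Liu et al. (2024). Other first-order FBO methods assume a strongly convex lower level (Yang et al., 2025) or a Polyak–Łojasiewicz condition (X. Zhang et al., 2026). H. Zhang et al. (2026) treat constrained stochastic minimax problems by a damped extragradient method. These works analyze different algorithms, and we know of no other analysis of MeFBO.

Our proof combines two known ideas. The first is to add a multiple of the inner optimality gap to the outer objective. Yang et al. (2020, 2022) used this potential for unconstrained descent–ascent. The second is the Moreau-envelope analysis of projected stochastic gradient descent by Davis & Drusvyatskiy (2018), whose Lemmas 2.3 and 2.7 are the model for our descent step. We connect the two through the relative-error estimate of Lemma A.2(a), which handles constraints on both players at once.

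Lemma A.1 is classical; compare Lin et al. (2020, Lemma 4.3). The drift and sampling estimates are of a standard kind (Karimireddy et al., 2020; Sharma et al., 2023). The phenomena behind our examples also have precedents. Davis & Drusvyatskiy (2018) note that the subdifferential residual need not vanish along iterates, and Pathak & Wainwright (2020) show that local steps can create nonstationary fixed points.

## 2 PROPOSED APPROACH

Let $X\subseteq\mathbb R^{d_x}$ and $Y\subseteq\mathbb R^{d_y}$ be nonempty, closed and convex. Let $F=\sum_iw_if_i$ and $G=\sum_iw_ig_i$, where $\sum_{i=1}^nw_i=1$ and $0\le w_i\le\beta/n$. The FBO problem is to minimize $F(x,y)$ subject to $x\in X$ and $y\in\arg\min_YG(x,\cdot)$. We write

$$z=(x,y),\quad u=(z,\theta),\quad Z=X\times Y,\quad W=Z\times Y,\quad \underline F=\inf_ZF.$$

### 2.1 FROM THE MINIMAX REFORMULATION TO A SINGLE POTENTIAL

Given $\gamma>0$ and nondecreasing penalties $c_t\ge\underline c>0$, put

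$$
U_t^i(u)=\frac{f_i(x,y)-\underline F}{c_t}+g_i(x,y)-g_i(x,\theta)-\frac{\|\theta-y\|^2}{2\gamma},\qquad U_t=\sum_iw_iU_t^i .
$$

Up to an additive constant, the penalized objective of [M] is $\Phi_t(z)=\max_{\theta\in Y}U_t(z,\theta)$. Its maximizer $\theta^*(z)$ does not depend on $t$. The descent–ascent fields are

$$A_t^i=(\nabla_zU_t^i,\,-\nabla_\theta U_t^i),\qquad A_t=\sum_iw_iA_t^i .$$

Our potential is

$$\Psi_t(z,\theta)=2\Phi_t(z)-U_t(z,\theta).$$

On $W$ it is nonincreasing in $t$, and $\Psi_t(u)\ge\Phi_t(z)\ge U_t(z,y)\ge0$. Its gradient satisfies

$$\nabla\Psi_t(u)-A_t(u)=\big(2(\nabla\Phi_t(z)-\nabla_zU_t(u)),\ 0\big). \tag{2}$$

The discrepancy lies only in the $z$ block, which receives the smaller server step. Strong concavity in $\theta$ bounds it by the residual of the $\theta$ block. We can therefore analyze MeFBO as a minimization method for $\Psi_t$.

### 2.2 THE ALGORITHM

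MeFBO starts at $u^0\in W$. In round $t$, the server draws a uniformly random set $\mathcal C$ of $P$ clients. Each selected client sets $u_i^0=u^t$ and computes

$$u_i^{k+1}=u_i^k-\eta h_i^k\quad(0\le k<\tau),\qquad h_i=\frac1\tau\sum_{k<\tau}h_i^k .$$

Here $h_i^k$ is $A_t^i(u_i^k)$ evaluated with stochastic gradients of $f_i$ and $g_i$. Samples are independent across clients and steps, and independent of $\mathcal C$. The server then sets

$$
u^{t+1}=\operatorname{Proj}_W(u^t-\lambda Dh),\qquad h=\sum_{i\in\mathcal C}\tilde w_ih_i,\qquad \tilde w_i=\frac{nw_i}P,
$$

where $D(z,\theta)=(c_\theta z,\theta)$. This is Algorithm 1 of [M] with $\lambda_\theta=\lambda$ and $\lambda_x=\lambda_y=c_\theta\lambda$.

## 3 THEORETICAL INVESTIGATION

### 3.1 ASSUMPTIONS

We use the assumptions of [M], except that second derivatives are not needed. The conditions on $f_i$ and $g_i$ hold on the whole space, since clients do not project.

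**Assumption 3.1.** We have $\underline F>-\infty$. Each $f_i$ is $L_f$-Lipschitz and $L_1$-smooth. Its stochastic gradient is unbiased with variance at most $\sigma_f^2$.

**Assumption 3.2.** Each $g_i$ is $L_2$-smooth, and $L_g$-Lipschitz in $x$. Its stochastic gradient is unbiased with variance at most $\sigma_g^2$. Moreover, $\sum_iw_i\|\nabla_yg_i-\nabla_yG\|^2\le\Delta^2$.

Fix $\gamma\in(0,1/(2L_2))$ and a step ratio

$$0<c_\theta\le\Big(\frac{\mu}{8L}\Big)^2,\qquad\text{where}\quad \mu=\frac1\gamma-L_2,\quad L=\frac{L_1}{\underline c}+2L_2+\frac2\gamma .$$

The ratio in [M] is inversely proportional to an unspecified Lipschitz constant of $\theta^*$. It meets this condition when that constant is taken large enough.

Throughout, $C$, $\kappa$ and $\kappa'$ denote positive constants depending only on $L_f,L_g,L_1,L_2,\sigma_f,\sigma_g,\Delta,\beta,\gamma,\underline c,c_\theta$. The value of $C$ may change from line to line.

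### 3.2 CONVERGENCE RESULT AND COMPLEXITY ANALYSIS

With $\mathcal N$ denoting the normal cone, the residual of [M] and the projected-gradient residual are

$$
R_t(z)=\operatorname{dist}^2\big(0,\nabla\Phi_t(z)+\mathcal N_Z(z)\big),\qquad Q_t(z)=\|z-\operatorname{Proj}_Z(z-\nabla\Phi_t(z))\|^2 .
$$

They vanish at the same points, and **$Q_t=R_t$ when there are no constraints**. Define the variance level and the drift level by

$$\omega=\frac1P\Big(\frac1\tau+\frac{n-P}n\Big),\qquad \delta=\eta(\tau-1).$$

Let $m(z)=0$ if $Y=\mathbb R^{d_y}$, and $m(z)=\|\nabla_yG(z)\|$ otherwise. Put $\Gamma^2=\max_{t<T}\mathbb E\,m(z^t)^2$.

**Theorem 3.3** (Fixed step size)**.** *Under Assumptions 3.1 and 3.2, there are $C$ and $\kappa\le1$ such that, whenever $\lambda,\delta\le\kappa$,*

$$
\frac1T\sum_{t<T}\mathbb E\,Q_t(z^{t+1})\le C\mathcal E,\qquad \mathcal E:=\frac{\Psi_0(u^0)}{\lambda T}+\lambda\omega+\delta^2(1+\Gamma^2). \tag{3}
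$$

*In addition, there are random points $\hat z^t\in Z$ with*

$$\frac1T\sum_{t<T}\mathbb E\big[R_t(\hat z^t)+\|z^{t+1}-\hat z^t\|^2\big]\le C\mathcal E. \tag{4}$$

The proof is in Appendices A.1–A.3. The theorem covers every nondecreasing penalty schedule, including the choice $c_t=\underline c(t+1)^p$ of [M].

The quantity $\Gamma$ plays no role if $Y=\mathbb R^{d_y}$ or $\tau=1$. In deriving its inequality (69), [M] uses the unstated bound $\|\nabla_yg_i\|\le L_g$, which would give $\Gamma\le L_g$. We do not assume this bound.

**Corollary 3.4** (The schedule of [M])**.** *Let $\lambda=c_\lambda\tau^{1/4}T^{-1/2}$ and $\eta=c_\eta\tau^{-7/8}T^{-1/4}P^{-1/2}$. If $\lambda$ is below a constant threshold, as [M] also requires, then*

$$
\min_{t<T}\mathbb E\,Q_t(z^{t+1})=\mathcal O\left(\frac1P\Big(\frac1{\tau^{3/4}\sqrt T}+\frac{\tau^{1/4}(n-P)}{n\sqrt T}\Big)+\frac{\Psi_0(u^0)}{\tau^{1/4}\sqrt T}+\frac{(\tau-1)^{1/4}(1+\Gamma^2)}{P\sqrt T}\right).
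$$

The first two terms are at most their counterparts in (1). The last two, due to initialization and drift, are what (1) misses. For unconstrained problems with $\tau$ and $P$ fixed, the corollary gives exactly the claimed $\mathcal O(T^{-1/2})$ rate for $R_t$.

**Corollary 3.5** (Linear speedup)**.** *Let $\lambda=\min\{\kappa,(\omega T)^{-1/2}\}$ and $\delta\le\kappa'/T$, with $\kappa'$ sufficiently small. Then*

$$\min_{t<T}\mathbb E\,Q_t(z^{t+1})=\mathcal O\left(\frac1{\sqrt{P\tau T}}+\sqrt{\frac{n-P}{nPT}}+\frac1T\right). \tag{5}$$

*The hidden constant also depends on $\Psi_0(u^0)$ and $m(z^0)$, but not on $\Gamma$. For accuracy $\epsilon$:*

*(i) If $P=n$ and $\tau=\lceil T/n\rceil$, then $T=\mathcal O(\epsilon^{-1})$ rounds and $\tau T=\mathcal O(n^{-1}\epsilon^{-2}+\epsilon^{-1})$ samples per client suffice. This also holds for $R_t(z^{t+1})$, even under constraints.*

*(ii) For any $P$ and $\tau=\mathcal O(1)$, both complexities are $\mathcal O(P^{-1}\epsilon^{-2}+\epsilon^{-1})$.*

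Part (i) attains the complexities of Corollary 3.5(i) in [M], with retuned steps. The bound $\mathcal O(P^{-2}\epsilon^{-2})$ in its Corollary 3.5(ii) is refuted in Section 4.2.

## 4 COUNTEREXAMPLES

These examples are not used in the convergence proof. In each one, $f_i=0$, $X=\mathbb R$, the weights are equal, $g_i$ is independent of $x$, $\gamma=1$ and $L_2=1/4$. All assumptions of [M] hold, and $x$ and $c_t$ play no role. Gradients are exact except in Section 4.1.

We use two direct computations. First, if $Y=\mathbb R$ and $G=ay^2/2$, then

$$\Phi_t(y)=\frac{a^2y^2}{2(1+a)}. \tag{6}$$

Second, if $\theta=y$, both local directions equal $\nabla g_i(y)$. The client then keeps $\theta=y$ and performs gradient descent on $g_i$.

### 4.1 THE RESIDUAL MUST CHANGE UNDER CONSTRAINTS

Take $n=\tau=1$, $Y=[0,\frac12]$ and $g(y;\zeta)=(1+\zeta)y$, where $\zeta=\pm2$ with equal probability. Then $\theta^*=0$ and $\Phi_t(y)=y-y^2/2$ near $Y$. Thus $R_t\ge1/4$ on $(0,\frac12]$.

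When $\zeta=-2$, the $y$ direction is $-1-y+\theta\le-\frac12$, so $y^{t+1}>0$. For all $t$ and all positive step sizes,

$$\mathbb E R_t(z^{t+1})\ge1/8 .$$

Hence the left side of (1) need not tend to zero. The faulty step in [M] is from its (45) to its (46), where a random direction is replaced by its mean in an inner product with a step that depends on it.

### 4.2 THE INITIALIZATION TERM HAS NO FACTOR $1/P$

Let $\tau=1$, $Y=\mathbb R$, $\lambda,c_\theta\le\frac12$ and $\lambda T\ge8$. Give every client $g_i=ay^2/2$ with $a^2=1/(2\lambda T)$. Start at $\theta^0=y^0=1/a$, so that $\Psi_0(u^0)\le\frac12$. The directions satisfy

$$h_\theta=(1+a)\theta-y,\qquad h_y=\frac{h_\theta+a^2y}{1+a},\qquad h_\theta^{+}=\big(1-\lambda(1+a)\big)h_\theta+c_\theta\lambda h_y .$$

We claim that, for $t\le T$,

$$0\le h_\theta^t\le a+(1-\lambda/2)^t,\qquad \frac1a-2c_\theta-\lambda at\le y^t\le\frac1a .$$

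Both hold at $t=0$. If they hold through round $t$, then $y^t\ge1/(2a)-1\ge1/(4a)$ and $0\le h_y^t\le h_\theta^t+a$. Hence $0\le h_\theta^{t+1}\le(1-\lambda/2)h_\theta^t+\lambda a/2$, which gives the first bound. Summing the steps $c_\theta\lambda h_y^s\le\lambda a+c_\theta\lambda(1-\lambda/2)^s$ over $s\le t$ gives the second.

By (6), every iterate therefore has

$$R_t=Q_t\ge\Big(\frac a5\Big)^2=\frac1{50\lambda T}.$$

With the schedule of [M], this is $1/(50c_\lambda\sqrt T)$ for every $P$, whereas (1) claims $\mathcal O(1/(P\sqrt T))$. In [M], the initial gap is absorbed into a term carrying $1/P$ at its (110).

### 4.3 THE DRIFT TERM IS NECESSARY

**The term $\delta^2$.** Let $n=P=2$, $Y=\mathbb R$ and $0<\delta\le1$. Take $g_{1,2}=y^2/16\pm\phi$, where $\phi\in C^2$ has bounded derivative, $|\phi''|\le\frac18$, and $\phi=y+y^2/16$ on $[-3,3]$. On that interval, $g_1'=1+y/4$ and $g_2'=-1$. Put

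$$q=\frac1\tau\sum_{k<\tau}(1-\eta/4)^k\in\Big[1-\frac\delta8,\ 1-\frac\delta{16}\Big],$$

where we used $1-ks\le(1-s)^k\le1-ks/2$ for $0\le ks\le1$.

Start at $\theta^0=y^0=4(1/q-1)\in[\delta/4,\,4\delta/7]$. All local gradients are evaluated in $[-3,3]$, and the two clients return $q(1+y^0/4)=1$ and $-1$. The server never moves. By (6), $\Psi_0(u^0)\le1$ and

$$R_t=Q_t=(y^0/72)^2\ge(\delta/288)^2 .$$

With the schedule of [M], this has order $\tau^{1/4}/\sqrt T$. As $\tau$ grows, it exceeds (1) by an unbounded factor, even after the initialization term is added. The drift estimate in Lemma D.7 of [M] has $\tau\eta^2$ where $\tau^2\eta^2$ is needed.

**The factor $\Gamma^2$.** Let $n=1$, $\tau=2$, $\eta\le1$, $Y=\mathbb R\times\{0\}$ and $g=y_1^2/16+y_1y_2/8+y_2/\eta$. At $\theta=y=(y_1,0)$, the first coordinate of each averaged direction is $(8-\eta)y_1/64-1/16$. The projection cancels the second coordinate.

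So $y_1=4/(8-\eta)$ is a fixed point, with $\Psi_0(u^0)\le1$ and $Q_t\ge144^{-2}$. The constants in the assumptions do not depend on $\eta$, so (3) would fail without $\delta^2\Gamma^2$.

## 5 CONCLUSION

Viewing MeFBO as an inexact projected gradient method for $2\Phi_t-U_t$ reduces its analysis to one descent inequality. The resulting theorem holds under the original assumptions, and its departures from the claimed bound are forced by examples. Linear speedup holds once the server step is matched to the variance of the aggregated direction.

## REFERENCES

[M] *MeFBO: A Moreau Envelope Based First-Order Stochastic Gradient Method for Nonconvex Federated Bilevel Optimization.* Manuscript.

D. Davis and D. Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988, 2018.

L. L. Gao, J. J. Ye, H. Yin, S. Zeng and J. Zhang. Moreau envelope based difference-of-weakly-convex reformulation and algorithm for bilevel programs. Preprint, 2023.

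S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

T. Lin, C. Jin and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

R. Liu, Z. Liu, W. Yao, S. Zeng and J. Zhang. Moreau envelope for nonconvex bi-level optimization: A single-loop and Hessian-free solution strategy. ICML, 2024.

R. Pathak and M. J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.

P. Sharma, R. Panda and G. Joshi. Federated minimax optimization with client heterogeneity. arXiv:2302.04249, 2023.

J. Yang, N. Kiyavash and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. NeurIPS, 2020.

J. Yang, A. Orvieto, A. Lucchi and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.

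Y. Yang, P. Xiao, S. Ma and K. Ji. First-order federated bilevel learning. AAAI, 2025.

H. Zhang, M. Zhang, Z. Xu and Y. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747, 2026.

X. Zhang, P. Yu, Z. Lu and H. Gao. Smoothed gradient method for nonconvex federated stochastic bilevel optimization. arXiv:2610.05290, 2026.

# Appendix

## A PROOFS

### A.1 NOTATIONS

Within a round we drop the index $t$, and subscripts $x,y,z,\theta$ denote blocks. The fields $A^i$ and $A$ are $L$-Lipschitz, and $U(z,\cdot)$ is $\mu$-strongly concave.

Let $\langle a,b\rangle_D=\langle a,D^{-1}b\rangle$, with norm $|\cdot|$. Since $c_\theta\le1$, we have $|Da|\le\|a\|\le|a|$. Projection onto $W$ acts blockwise, so it is nonexpansive in $|\cdot|$. Our Lyapunov function is

$$V(u)=\min_{u'\in W}\big\{\Psi(u')+2L|u'-u|^2\big\}.$$

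Both $-U$ and $\Phi$ are $L$-weakly convex, the latter as a maximum of $L$-smooth functions. Thus $\Psi$ is $3L$-weakly convex, and the problem defining $V$ is strongly convex. Denote its unique minimizer by $\hat u=(\hat z,\hat\theta)$, and put

$$d=4L(u-\hat u).$$

### A.2 PRELIMINARY LEMMAS

**Lemma A.1** (Inner problem)**.** *For all $z$, $\theta\in Y$ and $\nu\in\mathcal N_Y(\theta)$,*

$$\mu\|\theta-\theta^*(z)\|\le\|A_\theta(z,\theta)+\nu\|. \tag{7}$$

*Moreover, $\theta^*$ is $(L/\mu)$-Lipschitz, and $\nabla\Phi(z)=A_z(z,\theta^*(z))$ is $C$-Lipschitz.*

*Proof.* The operator $A_\theta(z,\cdot)+\mathcal N_Y$ is $\mu$-strongly monotone and contains $0$ at $\theta^*(z)$. This gives (7). Taking $\theta=\theta^*(z')$ and $\nu=-A_\theta(z',\theta^*(z'))$ gives the Lipschitz bound for $\theta^*$. Finally,

$$U(z',\theta^*(z))-U(z,\theta^*(z))\le\Phi(z')-\Phi(z)\le U(z',\theta^*(z'))-U(z,\theta^*(z')).$$

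Both outer expressions equal $\langle A_z(z,\theta^*(z)),z'-z\rangle+\mathcal O(\|z'-z\|^2)$. ∎

**Lemma A.2** (Relative error)**.** *For $u\in W$ there is $\nu\in\mathcal N_W(\hat u)$ such that, with $p=D(A(u)+\nu)$:*

*(a) $|p-d|\le|d|/2$;*

*(b) $R(\hat z)\le C|d|^2$ and $\|\theta-\theta^*(z)\|\le C|d|$;*

*(c) $\|A(u)\|\le C(1+|d|+m(z))$.*

*Proof.* Optimality of $\hat u$ gives $\nu\in\mathcal N_W(\hat u)$ with $d=D(\nabla\Psi(\hat u)+\nu)$. By (2), the $\theta$ block reads $d_\theta=A_\theta(\hat u)+\nu_\theta$. Lemma A.1 then yields

$$\|\hat\theta-\theta^*(\hat z)\|\le\frac{|d|}\mu,\qquad \|\nabla\Phi(\hat z)-A_z(\hat u)\|\le\frac L\mu|d|. \tag{8}$$

(a) By (2), (8) and the choice of $c_\theta$,

$$|p-d|\le\|A(u)-A(\hat u)\|+\big|D\big(A(\hat u)-\nabla\Psi(\hat u)\big)\big|\le\frac{|d|}4+2\sqrt{c_\theta}\,\frac L\mu|d|\le\frac{|d|}2 .$$

(b) The $z$ block gives $\nabla\Phi(\hat z)+\nu_z=d_z/c_\theta-(\nabla\Phi(\hat z)-A_z(\hat u))$, which has norm at most $C|d|$ by (8). The second claim follows from (8), the bound $\|u-\hat u\|\le|d|/(4L)$, and the Lipschitz continuity of $\theta^*$.

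(c) Suppose $Y=\mathbb R^{d_y}$. Then $\nu_y=\nu_\theta=0$, so (a) bounds $A_y(u)$ and $A_\theta(u)$ by $C|d|$. Also $\|A_x\|\le L_f/\underline c+2L_g$.

For any other $Y$, apply (7) at $\theta=y$ with the zero normal vector to get $\|y-\theta^*(z)\|\le m(z)/\mu$. By (b), $\|\theta-y\|\le C(|d|+m(z))$. Now use $\|A(u)\|\le\|A(z,y)\|+L\|\theta-y\|$ and $\|A(z,y)\|\le L_f/\underline c+2m(z)$. ∎

**Lemma A.3** (Aggregation error)**.** *Let $S=\sum_{i\in\mathcal C}\tilde w_i$ and $e=h-SA(u)$. Then $0\le S\le\beta$ and $\mathbb ES=1$. If $\delta\le1/(2L)$, then conditionally on the past,*

$$\|\mathbb Ee\|^2\le C\delta^2(1+\|A(u)\|^2),\qquad \mathbb E\|e\|^2\le C\omega+C\delta^2(1+\|A(u)\|^2).$$

*Proof.* The claims on $S$ follow from $\tilde w_i\le\beta/P$ and $\Pr(i\in\mathcal C)=P/n$. For the rest, let every client run its local steps, independently of $\mathcal C$.

By the assumptions, the noises $h_i^k-A^i(u_i^k)$ are martingale differences of variance at most $\sigma^2:=(\sigma_f/\underline c+2\sigma_g)^2$. The vectors $a_i=A^i(u)-A(u)$ satisfy

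$$\sum_iw_ia_i=0,\qquad \sum_iw_i\|a_i\|^2\le(L_f/\underline c+2L_g+2\Delta)^2 .$$

Write $e=\sum_{i\in\mathcal C}\tilde w_i(a_i+\xi_i+b_i)$, where $\xi_i$ is the average noise of client $i$ and $b_i=\frac1\tau\sum_{k<\tau}(A^i(u_i^k)-A^i(u))$. We bound the three sums separately.

*Sampling.* The first sum is the mean of $P$ draws without replacement from the vectors $nw_ia_i$, which add to zero. It is centered, and it vanishes if $n=1$. Otherwise its second moment is

$$\frac{n-P}{P(n-1)}\cdot\frac1n\sum_i\|nw_ia_i\|^2\le C\,\frac{n-P}{Pn}.$$

*Noise.* The $\xi_i$ are independent and centered, with $\mathbb E\|\xi_i\|^2\le\sigma^2/\tau$. So the second sum is centered, with second moment at most $\beta\sigma^2/(P\tau)$.

*Drift.* Let $M_i=\max_{k<\tau}(\mathbb E\|u_i^k-u\|^2)^{1/2}$, which is finite. Summing the local steps and applying Minkowski's inequality gives

$$M_i\le\delta\big(\|A^i(u)\|+LM_i+\sigma\big),\qquad\text{hence}\qquad M_i\le2\delta\big(\|A^i(u)\|+\sigma\big).$$

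By Cauchy–Schwarz and $S\le\beta$, the third sum has second moment at most

$$\beta\sum_iw_i\mathbb E\|b_i\|^2\le\beta L^2\sum_iw_iM_i^2\le C\delta^2(1+\|A(u)\|^2).$$

Only this sum contributes to $\mathbb Ee$, so both bounds follow. ∎

By induction, Lemma A.3 also shows that all iterates are square integrable. In particular, $\Gamma<\infty$.

### A.3 CONVERGENCE ANALYSIS

*Proof of Theorem 3.3.*

**Step 1. One round.** Condition on the past, and write $u^+=u^{t+1}$. Since $S\ge0$ and $\mathcal N_W(\hat u)$ is a product of cones, $\hat u=\operatorname{Proj}_W(\hat u+\lambda SD\nu)$. Nonexpansiveness gives

$$|u^+-\hat u|\le|u-\hat u-\lambda D(h+S\nu)|=|u-\hat u-\lambda(Sp+De)|.$$

By Lemma A.2(a), $\langle d,p\rangle_D\ge|d|^2/2$ and $|p|\le3|d|/2$. Also $|\langle d,D\mathbb Ee\rangle_D|\le|d|^2/4+\|\mathbb Ee\|^2$. Expanding the square and using $\mathbb ES=1$, we get

$$
\begin{aligned}
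2L\,\mathbb E|u^+-\hat u|^2&\le2L|u-\hat u|^2-\lambda\langle d,\,p+D\mathbb Ee\rangle_D+4L\lambda^2\big(\beta^2|p|^2+\mathbb E\|e\|^2\big)\\
&\le2L|u-\hat u|^2-\frac\lambda4|d|^2+\lambda\|\mathbb Ee\|^2+C\lambda^2\big(|d|^2+\mathbb E\|e\|^2\big).
\end{aligned}
$$

Insert Lemma A.3 and Lemma A.2(c). The positive multiples of $|d|^2$ total at most $C\lambda(\lambda+\delta^2)|d|^2$. This is at most $\lambda|d|^2/8$ once $\kappa\le\min\{1,1/(2L)\}$ is small enough. Hence

$$2L\,\mathbb E|u^+-\hat u|^2\le2L|u-\hat u|^2-\frac\lambda8|d|^2+C\lambda\big(\lambda\omega+\delta^2(1+m(z)^2)\big). \tag{9}$$

**Step 2. Telescoping.** Since $\Psi_{t+1}\le\Psi_t$ on $W$, we have $V_{t+1}(u^{t+1})\le\Psi_t(\hat u^t)+2L|u^{t+1}-\hat u^t|^2$. Add $\Psi_t(\hat u^t)$ to (9) and take full expectations:

$$\mathbb EV_{t+1}(u^{t+1})\le\mathbb EV_t(u^t)-\frac\lambda8\mathbb E|d^t|^2+C\lambda\big(\lambda\omega+\delta^2(1+\Gamma^2)\big).$$

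Sum over $t$, using $V_T\ge0$ and $V_0(u^0)\le\Psi_0(u^0)$. This bounds the average of $\mathbb E|d^t|^2$ by $C\mathcal E$. Returning to (9), where $|u-\hat u|=|d|/(4L)$, we obtain

$$\frac1T\sum_{t<T}\mathbb E\big[|d^t|^2+|u^{t+1}-\hat u^t|^2\big]\le C\mathcal E. \tag{10}$$

**Step 3. Residuals.** Lemma A.2(b) and (10) give (4). For $z\in Z$ and $\nu\in\mathcal N_Z(z)$ we have $z=\operatorname{Proj}_Z(z+\nu)$, so $Q_t\le R_t$ by nonexpansiveness. By Lemma A.1, $\sqrt{Q_t}$ is $C$-Lipschitz. Therefore

$$Q_t(z^{t+1})\le2R_t(\hat z^t)+C\|z^{t+1}-\hat z^t\|^2,$$

and (3) follows from (4). ∎

### A.4 COMPLEXITY ANALYSIS

*Proof of Corollary 3.4.* For this schedule,

$$\delta^2\le\frac{c_\eta^2(\tau-1)^{1/4}}{P\sqrt T}\le\frac{c_\eta^2}{c_\lambda}\lambda .$$

So Theorem 3.3 applies when $\lambda\le\min\{\kappa,\kappa^2c_\lambda/c_\eta^2\}$. Substitute into (3). ∎

*Proof of Corollary 3.5.* Take $\kappa'\le\kappa$. By (10), the average of $\mathbb E\|u^{t+1}-u^t\|^2$ is at most $C\mathcal E$. Since $m$ is $L_2$-Lipschitz, Minkowski's inequality and Cauchy–Schwarz give $\Gamma\le m(z^0)+CT\sqrt{\mathcal E}$.

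For small $\kappa'$, it follows that $\delta^2\Gamma^2\le2\delta^2m(z^0)^2+\mathcal E/2$. Hence

$$\mathcal E\le2\Big(\frac{\Psi_0(u^0)}{\lambda T}+\lambda\omega+\delta^2\big(1+2m(z^0)^2\big)\Big)=\mathcal O\Big(\sqrt{\frac\omega T}+\frac1T\Big).$$

This proves (5), and with it (i) and (ii) for $Q_t$.

It remains to treat $R_t$ in (i). There $\omega\le1/T$, so $\lambda=\kappa$. Also $S=1$, so $h=A_t(u^t)+e$. The server projection gives

$$\frac{z^t-z^{t+1}}{c_\theta\kappa}-h_z\in\mathcal N_Z(z^{t+1}).$$

Add $\nabla\Phi_t(z^{t+1})$ and use Lemmas A.1 and A.2(b):

$$R_t(z^{t+1})\le C\big(\|z^{t+1}-z^t\|^2+|d^t|^2+\|e\|^2\big).$$

By (10), Lemmas A.2(c) and A.3, and $\omega\le\mathcal E/\kappa$, the average expectation of the right side is at most $C\mathcal E=\mathcal O(1/T)$. ∎
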